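# Case-based inference with an error-plus-size cost is equivalent to independence testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In case-based inference (CBI) one learns, from independent problem-solution pairs, to map each problem to a credible set of solutions. We charge a hypothesis the probability that its set misses the solution, plus the probability that it contains the solution of an unrelated problem. We ask when a learner, which may output a randomized rule outside a given class, can match the best cost in that class under every distribution. Let $\rho(m)$ be the minimax expected regret with $m$ cases, and let $s(n)$ measure how well the class fits $n$ cases whose solutions have been shuffled. For every class satisfying a standard measurability condition we prove that
$$\rho(m)\ge s(n)-2m/n\qquad\text{and}\qquad \rho(7n)\le s(n)+6n^{-1/3}.$$
In particular, $\rho$ and $s$ have exactly the same limit. We then show that any independence test with power against the class can be converted into a learner, as a black box, in polynomial time and with an arbitrarily small additive loss. The converse also holds. If running time is ignored and the additive loss is fixed, a test on $n$ cases gives a learner on $O(n^2)$ cases, and the exponent 2 is optimal.

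## 1 Introduction and related work

A case-based reasoner keeps a record of solved problems and consults it when a new problem arrives. Hüllermeier [2] isolated the statistical part of this process, which he called *case-based inference*: predict a *credible set* that is likely to contain the new solution and is as specific as possible. Anthony and Ratsaby [1] reduced this task to two multi-category classification problems. They assumed that the solutions form well-separated, well-connected modes in a metric space, and they bounded the probability that the credible set misses the solution.

These results give sufficient conditions for particular kinds of hypotheses. A theory of CBI should also say, for an arbitrary class of hypotheses, whether sets that are both credible and specific can be learned at all, from how many cases, and with how much computation. We address these questions, with no assumption on the distribution, when the cost of a hypothesis is its error plus its size. We show that learning is governed by an apparently much easier task: telling a genuine case base from one in which problems and solutions are unrelated.

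Scott and Nowak [3] learn small sets of prescribed probability by uniform convergence. Holzman, Moran and Shlimovich [4] characterize uniform estimation in product spaces by the linear VC dimension, for distributions that are uniformly absolutely continuous with respect to the product of their marginals. This restriction excludes a typical situation in CBI, in which each of very many problems nearly determines its own solution. Our results include that situation, and they apply to classes for which every learner that outputs a member of the class fails. Cohen, Mansour, Moran and Shao [5] also learn set-valued maps from positive examples. They measure precision against unobserved target sets, and in their model vanishing additive regret is impossible.

Shuffling has been used to bound generalization error in supervised learning, for instance by Magdon-Ismail [6]. Closest to our work are the results of Kothari and Livni [7] and Vadhan [8], who showed that learning with binary labels is equivalent to distinguishing structured labels from random ones. The agnostic result in [7] boosts a weak learner by changing binary labels. Here both spaces are arbitrary, and a change to the distribution of cases usually changes its marginals, and with them the meaning of size. Our constructions are designed to avoid the constant-factor loss that this would cause.

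We use several known ideas: the hybrid argument [9], random play-outs [10], the boosting and min-max proofs of hard-core lemmas [11, 12], and the extension of a solution from a small random subsample [13]. The birthday argument in Theorem 6.4 is of the kind used for testable learning in [14].

Section 2 recalls the framework of [1] and describes our contribution, and Section 3 gives the definitions. Section 4 constructs a learner whose regret is controlled by shuffling. Section 5 constructs a learner from an arbitrary test. The main theorems are proved in Section 6.

## 2 Case-based inference (CBI)

### 2.1 The framework of Anthony and Ratsaby

Cases are drawn from an unknown distribution $Q$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ contains the problems and $\mathcal Y$ the solutions. There are no negative examples. In [1] a hypothesis consists of two classifiers $h_1:\mathcal X\to[K]$ and $h_2:\mathcal Y\to[K]$, and the credible set of $x$ is $\{y:h_2(y)=h_1(x)\}$. Training labels are obtained by linking solutions that lie within a known distance of each other. The error bounds involve the covering numbers of both spaces. They hold once the sample size exceeds an unspecified threshold depending on $Q$.

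Error alone cannot measure success, since constant classifiers have error zero. In [1] it is the assumed mode structure that makes the learned sets informative. Without that assumption, size has to enter the objective.

### 2.2 Our contribution

We measure the size of a credible set by its probability under the distribution of solutions. This needs no metric or volume on $\mathcal Y$. Suppose that a reasoner examines the credible part of a large library of past solutions, and searches the whole library if the credible set fails. Its expected work, in units of one full search, is then the size plus the error. For this cost we obtain three results.

First, the regret that no amount of data can remove equals the limiting fit of the class to shuffled case bases. The two corresponding sample sizes determine each other linearly, up to a slack in accuracy and constants depending only on that slack (Theorem 6.1).

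Second, learning and testing for independence are equivalent under polynomial-time reductions (Theorem 6.2). The learner sees the cases only through the test and need not know the class.

Third, learning can need about the square of the number of cases needed for testing, but no more (Theorem 6.4).

## 3 A probabilistic set-up for CBI

### 3.1 Hypotheses and regret

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces. A *hypothesis* is a measurable function $h:\mathcal Z\to[0,1]$. It represents the credible sets $\{y:h(x,y)>\theta\}$, with $\theta$ uniform on $(0,1)$. The hypotheses of [1] are the functions $\mathbb I\{h_1(x)=h_2(y)\}$.

Let $Q$ be any distribution on $\mathcal Z$, and let $\lambda=Q_{\mathcal X}\otimes Q_{\mathcal Y}$ be the product of its marginals. A draw from $\lambda$ can be made from two cases, by taking the problem of one and the solution of the other. We write $Qh$ for the mean of $h$ under $Q$. The *error* of $h$ is $1-Qh$ and its *size* is $\lambda h$. Minimizing their sum is the same as maximizing the *advantage*
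$$\operatorname{adv}_Q(h)=Qh-\lambda h .$$
We will often use the fact that a bounded function of the form $a(x)+b(y)$ has the same mean under $Q$ and $\lambda$.

Throughout, $H$ is a nonempty class of hypotheses. To make suprema measurable we assume that it is *pointwise separable*: every member is the pointwise limit of a sequence from one countable subclass. This is automatic when $\mathcal Z$ is countable. Put $\operatorname{opt}(Q)=\sup_{h\in H}\operatorname{adv}_Q(h)$.

A *learner* is a measurable, possibly randomized, rule that maps $m$ independent cases to a hypothesis $\hat h$, not necessarily in $H$. Its *regret* is
$$\sup_Q\big(\operatorname{opt}(Q)-\mathbb E\operatorname{adv}_Q(\hat h)\big).$$
Let $\rho(m)$ be the infimum of the regret over all learners. It is nonnegative and nonincreasing. Since advantage is linear and bounded, averaging independent runs turns a guarantee in expectation into one that holds with high probability, with an arbitrarily small loss.

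### 3.2 Shuffling the case base

Let $\xi=((x_i,y_i))_{i=1}^n$ be a case base and $Q_\xi$ its empirical distribution. Define
$$\operatorname{fit}(\xi)=\operatorname{opt}(Q_\xi)=\sup_{h\in H}\Big(\frac1n\sum_i h(x_i,y_i)-\frac1{n^2}\sum_{i,j}h(x_i,y_j)\Big).$$
For a uniformly random permutation $\pi$ of $[n]$, let $\xi^\pi=((x_i,y_{\pi(i)}))_{i=1}^n$. The *shuffle complexity* of $H$, and its version for given marginals, are
$$s(n)=\sup_{\xi\in\mathcal Z^n}\mathbb E_\pi\operatorname{fit}(\xi^\pi),\qquad s_Q(n)=\mathbb E_{\xi\sim\lambda^n}\operatorname{fit}(\xi).$$
Shuffling preserves $\lambda^n$, so $s_Q(n)\le s(n)$.

We use the method of bounded differences [15] in the following form. Let $F$ be a function of $n$ independent variables that changes by at most $c$ when one variable changes. Alternatively, let $F$ be a function of a uniform permutation of $[n]$ that changes by at most $c$ under a transposition. Then, for all real $t$,
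$$\mathbb E e^{t(F-\mathbb EF)}\le e^{t^2nc^2/8},\qquad \operatorname{Var}F\le nc^2/4. \tag{1}$$
For $\operatorname{fit}(\xi)$, and for $\operatorname{adv}_{Q_\xi}(h)$ with $h$ fixed, we may take $c=3/n$ in the first situation and $c=2/n$ in the second. In particular, $s_Q(n)$ can be estimated to within $O(n^{-1/2})$ from $2n$ cases.

### 3.3 Tests

A *test* on $n$ cases is a measurable, possibly randomized, map $\mathcal T:\mathcal Z^n\to\{0,1\}$. We write $\mathcal T(P)$ for the probability that it outputs 1 on a sample from $P^n$. For $\gamma\ge0$, it is a *$\gamma$-test for $H$* if

(A) $\mathcal T(P)\le1/3$ for every product distribution $P$;

(B) $\mathcal T(P)\ge2/3$ whenever $\operatorname{opt}(P)>\gamma$.

In statements about running time, cases are objects that can be stored and passed to $\mathcal T$. Drawing a case, drawing a uniform integer from a given range, and calling $\mathcal T$ each count as one step.

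Finally, we write $t_+=\max\{t,0\}$ and $\operatorname{clip}(t)=\min\{t_+,1\}$.

## 4 From shuffling to CBI

The learner of this section follows a potential while mismatched pairs are exchanged, one at a time, for true cases. It scores a pair by the effect that the pair would have on the potential.

### 4.1 The learner

Fix $n\ge1$. A *store* is a triple $u=(S,A,B)$ of finite multisets of pairs, problems and solutions, respectively. Stores are added componentwise. We allow nonnegative real multiplicities, and all sums and cardinalities count multiplicity. Put
$$h\langle u\rangle=\sum_{z\in S}h(z)-\frac1n\sum_{x\in A}\sum_{y\in B}h(x,y),\qquad V_0(u)=\sup_{h\in H}h\langle u\rangle .$$
For $z=(x,y)$ let
$$[x]=(\emptyset,\{x\},\emptyset),\qquad [y]=(\emptyset,\emptyset,\{y\}),\qquad [z]=(\{z\},\{x\},\{y\}).$$

Set $N=2n$ and $L=\lfloor n^{2/3}\rfloor$. From $3N+L\le7n$ cases, form the independent variables
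$$z_t=(x_t,y_t)\sim Q,\quad z'_t\sim\lambda\quad(t\le N),\qquad y''_l\sim Q_{\mathcal Y}\quad(l\le L).$$
Using independent fair bits $\sigma_t$ and $\omega_l$, define
$$v_t=\sum_{i>t}\sigma_i[z'_i],\qquad w=\sum_{l\le L}\omega_l[y''_l].$$
For $t=1,\dots,N$ define recursively
$$V_t(u)=\tfrac12\min\big\{V_{t-1}(u+[z_t])+V_{t-1}(u),\ \ 1+V_{t-1}(u+[x_t])+V_{t-1}(u+[y_t])\big\}. \tag{2}$$
Let $\Psi_t(u)=\mathbb E_\omega V_{t-1}(u+v_t+w)$, where the average is over the bits $\omega_l$ only, and put
$$f_t(z)=\Psi_t([z])-\Psi_t(0),\quad a_t(x)=\Psi_t([x])-\Psi_t(0),\quad b_t(y)=\Psi_t([y])-\Psi_t(0).$$
The learner outputs
$$\hat h=\frac1N\sum_{t=1}^Ng_t,\qquad g_t(x,y)=\operatorname{clip}\big(f_t(x,y)-a_t(x)-b_t(y)\big).$$

Subtracting $a_t+b_t$ does not affect advantage, but clipping might. The second option in (2) compensates for clipping at 1. The random store $w$ makes the effect of clipping at 0 small.

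### 4.2 Analysis

**Lemma 4.1** *Let $(x,y)\sim\lambda$ be independent of the variables that define $\Psi_t$. Then*
$$\mathbb E\big(a_t(x)+b_t(y)-f_t(x,y)\big)_+\le 3/\sqrt{L+1}.$$

**Proof:** For every $j$, every store $u=(S,A,B)$ and every $z=(x,y)$,
$$V_j(u+[z])\ge V_j(u+[x]+[y]),\qquad -\frac{|B|+j}{n}\le V_j(u+[x])-V_j(u)\le0. \tag{3}$$
These inequalities are immediate for $j=0$. They follow in general by induction, because averages and minima preserve them and each step of (2) adds at most one solution.

Put $y''_{L+1}=y$. For $\omega\in\{0,1\}^{L+1}$ let $w_\omega=\sum_{l\le L+1}\omega_l[y''_l]$ and
$$\varphi(\omega)=V_{t-1}([x]+v_t+w_\omega)-V_{t-1}(v_t+w_\omega).$$
The store $v_t+w_\omega$ has at most $N-t+L+1$ solutions. Since $N+L\le3n$, (3) shows that $\varphi$ takes values in $[-3,0]$. Let
$$\Delta_l=\mathbb E_\omega[\varphi\mid\omega_l=1]-\mathbb E_\omega[\varphi\mid\omega_l=0].$$
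The functions $2\omega_l-1$ are orthonormal and have mean zero, so Bessel's inequality gives $\sum_l\Delta_l^2\le4\operatorname{Var}_\omega\varphi\le9$. The variables $y''_1,\dots,y''_{L+1}$ are identically distributed and independent of each other and of $(x,v_t,V_{t-1})$. By symmetry, $\mathbb E\Delta_{L+1}^2\le9/(L+1)$.

Finally, the first inequality in (3) gives
$$a_t(x)+b_t(y)-f_t(x,y)\le\Psi_t([x])+\Psi_t([y])-\Psi_t(0)-\Psi_t([x]+[y])=-\Delta_{L+1}.$$
The result follows by the Cauchy–Schwarz inequality. □

For $0\le t\le N$ let $\Phi_t=\mathbb E V_t(v_t+w)$, where the expectation is now over all the variables.

**Lemma 4.2** *We have $\Phi_N-\Phi_0\le n\big(\mathbb E\operatorname{adv}_Q(\hat h)+3/\sqrt{L+1}\big)$.*

**Proof:** The function $\Psi_t$ depends only on the cases $z_i$ with $i<t$, on the pairs $z'_i$ and bits $\sigma_i$ with $i>t$, and on the $y''_l$. It is therefore independent of $(z_t,z'_t,\sigma_t)$. Since $v_{t-1}=v_t+\sigma_t[z'_t]$,
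$$\Phi_{t-1}=\mathbb E\Psi_t(0)+\tfrac12\mathbb E\,\lambda f_t .$$
An average of minima is at most the minimum of the averages, so (2) gives
$$\Phi_t\le\mathbb E\Psi_t(0)+\tfrac12\mathbb E\,Q\min\{f_t,\,1+a_t+b_t\}.$$
At every point of $\mathcal Z$,
$$\min\{f_t,1+a_t+b_t\}\ \le\ a_t+b_t+g_t\ \le\ f_t+(a_t+b_t-f_t)_+ .$$
Integrate the first inequality with respect to $Q$ and the second with respect to $\lambda$. The means of $a_t+b_t$ cancel, and Lemma 4.1 yields
$$\Phi_t-\Phi_{t-1}\le\tfrac12\big(\mathbb E\operatorname{adv}_Q(g_t)+3/\sqrt{L+1}\big).$$
Now sum over $t\le N=2n$. □

**Lemma 4.3** *We have $\Phi_0\le n\,s_Q(n)+1.1\sqrt n$ and $\Phi_N\ge n\operatorname{opt}(Q)-1-L/2$.*

**Proof:** Let $G_j=\mathbb EV_0([z'_1]+\dots+[z'_j])$, so that $G_n=n\,s_Q(n)$. Removing $w$ cannot decrease $V_0$. Hence $\Phi_0\le\mathbb EG_R$, where $R$ is binomial with parameters $2n$ and $1/2$. From the definition of $V_0$ we have $G_{j+1}\le G_j+1$, and $G_{j-1}\le G_j+2$ when $j\le n$. Therefore
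$$\Phi_0\le G_n+\mathbb E(R-n)_++2\,\mathbb E(n-R)_+=G_n+\tfrac32\mathbb E|R-n|\le G_n+\tfrac32\sqrt{n/2},$$
which gives the first claim.

For the second, fix $h\in H$. For a store $u=(S,A,B)$ and a pair $z=(x,y)$, let
$$p=\frac1n\Big(\sum_{y'\in B}h(x,y')+\sum_{x'\in A}h(x',y)\Big).$$
Direct calculation gives
$$\begin{aligned}
h\langle u+\tfrac12[z]\rangle&=h\langle u\rangle+\tfrac12(h(z)-p)-h(z)/(4n),\\
\tfrac12\big(h\langle u+[z]\rangle+h\langle u\rangle\big)&=h\langle u\rangle+\tfrac12(h(z)-p)-h(z)/(2n),\\
\tfrac12\big(1+h\langle u+[x]\rangle+h\langle u+[y]\rangle\big)&=h\langle u\rangle+\tfrac12(1-p).
\end{aligned}$$
Each of the last two expressions is at least the first minus $1/(4n)$. By induction on $t$ in (2), for every $u$,
$$V_t(u)\ge h\Big\langle u+\tfrac12\sum_{i\le t}[z_i]\Big\rangle-\frac t{4n}.$$
Take $t=N$ and $u=w$, and take expectations:
$$\Phi_N\ge nQh-\frac{N(N-1)\lambda h+NQh+NL\lambda h}{4n}-\frac12\ \ge\ n\operatorname{adv}_Q(h)-1-\frac L2 .$$
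Taking the supremum over $h$ completes the proof. □

**Proposition 4.4** *The learner of Section 4.1 uses at most $7n$ cases and, for every $Q$, satisfies*
$$\mathbb E\operatorname{adv}_Q(\hat h)\ge\operatorname{opt}(Q)-s_Q(n)-6n^{-1/3}.$$

**Proof:** Combine Lemmas 4.2 and 4.3, and note that
$$\frac{1.1}{\sqrt n}+\frac1n+\frac L{2n}+\frac3{\sqrt{L+1}}\le6n^{-1/3}.\qquad\square$$

The term $s_Q(n)$ depends only on the marginals of $Q$, however strongly solutions depend on problems. By Section 3.2 it can be estimated from the case base itself.

## 5 From testing to CBI

The recursion (2) takes exponential time. We now give a different construction, which uses polynomially more cases but is efficient and needs only a test. It tries to deceive the test by reassigning solutions within blocks of cases, an operation that preserves both marginals. If this requires many reassignments, the dual of an assignment problem yields good credible sets. The notation of Section 4 is no longer in use.

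### 5.1 An assignment problem

Let $M$ and $1/\epsilon$ be positive integers. Put $r=4M/\epsilon$ and $k=r^2$, and let $L>k$ be the least integer such that
$$4M\sqrt{\frac{k\ln(Lr)}{2(L-k)}}\le\epsilon. \tag{4}$$
All these numbers are polynomial in $M/\epsilon$.

A *block* consists of $L$ independent cases $z_i=(x_i,y_i)$. Let $\mathcal D$ be the set of doubly stochastic $L\times L$ matrices. For a block and a function $f:\mathcal Z\to[-M,M]$, define
$$c^f_{ij}=f(x_i,y_j)+\mathbb I\{i\ne j\},\qquad \operatorname{val}(f)=\mathbb E\min_{D\in\mathcal D}\frac1L\langle c^f,D\rangle .$$
Here $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and the expectation is over the block. We only need measurable functions $f$ with finitely many values, all rational.

**Extension Procedure:** Draw a block and solve the dual of its assignment problem. This gives numbers $\alpha_i,\beta_j$ such that
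$$\alpha_i+\beta_j\le c^f_{ij}\quad\text{for all }i,j,\qquad \sum_i(\alpha_i+\beta_i)=\min_{D\in\mathcal D}\langle c^f,D\rangle .$$
Every column contains a tight constraint, so any two of the $\beta_j$ differ by at most $2M+1$. Shift the $\alpha_i$ and the $\beta_j$ in opposite directions so that all $\beta_j\in[0,3M]$. Then round each $\beta_j$ down to a multiple of $\epsilon$. The constraints still hold, and each $\beta_j$ now has at most $r$ possible values.

Next choose a uniformly random $k$-element set $J\subseteq[L]$, and draw fresh problems $x'_1,\dots,x'_r$ from $Q_{\mathcal X}$. Define
$$a(x)=\min_{j\in J}\big(f(x,y_j)+1-\beta_j\big),\qquad b(y)=\min_{l\le r}\big(f(x'_l,y)+1-a(x'_l)\big).$$
The output is $g(x,y)=\operatorname{clip}\big(f(x,y)+1-a(x)-b(y)\big)$.

**Lemma 5.1** *The output satisfies $\mathbb E\operatorname{adv}_Q(g)\ge\operatorname{val}(f)-\lambda f-4\epsilon$.*

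**Proof:** Any two values of $a$ differ by at most $2M$, so $a(x)+b(y)\in[1-3M,1+3M]$. Let $\psi=\min\{f,a+b\}$, which takes values in $[-3M,M]$. We compare $\psi$ first with $g$ and then with the dual solution.

At every point,
$$\psi\le a+b-1+g\le f+(a+b-f-1)_+ .$$
Integrating the first inequality with respect to $Q$ and the second with respect to $\lambda$ gives
$$Q\psi-\lambda f\le\operatorname{adv}_Q(g)+\lambda(a+b-f-1)_+ .$$
The last integrand is at most $4M$. It is positive at $(x,y)$ only if $f(\cdot,y)-a(\cdot)$ is strictly smaller at $x$ than at all of $x'_1,\dots,x'_r$. For a fresh pair $(x,y)\sim\lambda$ this has probability at most $1/(r+1)$, by symmetry. Hence
$$\mathbb E\,Q\psi-\lambda f\le\mathbb E\operatorname{adv}_Q(g)+\epsilon. \tag{5}$$

Now let $i$ be uniform on $[L]\setminus J$. The dual constraints give $a(x_i)\ge\alpha_i$ and $f(z_i)\ge\alpha_i+\beta_i$. If $b(y_i)<\beta_i$ then, for some $l$, the index $i$ is the unique minimizer of $f(x'_l,y_j)-\beta_j$ over $j\in J\cup\{i\}$. Given the block, the $x'_l$ and the set $J\cup\{i\}$, the index $i$ is uniform in that set. So $b(y_i)<\beta_i$ has probability at most $r/(k+1)\le1/r$.

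Outside this event, $\psi(z_i)\ge\alpha_i+\beta_i$. On it, $\psi(z_i)\ge\alpha_i+\beta_i-4M$. Given the block alone, $i$ is uniform on $[L]$. Allowing $\epsilon$ for the rounding, we obtain
$$\mathbb E\,\frac1{L-k}\sum_{i\notin J}\psi(z_i)\ge\operatorname{val}(f)-2\epsilon. \tag{6}$$

Finally, there are at most $(Lr)^k$ choices of $J$ and $(\beta_j)_{j\in J}$. For each fixed choice, the corresponding function $\psi$ is independent of the $L-k$ cases outside $J$ and has range of length at most $4M$. Apply (1) conditionally on this function. The usual exponential-moment bound on a maximum then shows that the expected maximum, over all choices, of
$$\frac1{L-k}\sum_{i\notin J}\psi(z_i)-Q\psi$$
is at most the left side of (4). With (6), this gives $\mathbb E\,Q\psi\ge\operatorname{val}(f)-3\epsilon$. The lemma follows from (5). □

### 5.2 Playing against the test

We use the standard bound for follow-the-regularized-leader [16]. Let $c_1,\dots,c_T$ be arbitrary matrices, let $\kappa>0$, and let $\|\cdot\|$ be the Euclidean norm. If
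$$D_t=\operatorname*{argmin}_{D\in\mathcal D}\Big(\sum_{j<t}\langle c_j,D\rangle+\kappa\|D\|^2\Big), \tag{7}$$
then, for every $D\in\mathcal D$,
$$\sum_{t=1}^T\langle c_t,D_t-D\rangle\le\kappa\|D\|^2+\frac1{2\kappa}\sum_{t=1}^T\|c_t\|^2. \tag{8}$$

The next result does not refer to a class of hypotheses. We write $d_{\rm TV}$ for total variation distance.

**Proposition 5.2** *There is an algorithm which, given a test $\mathcal T$ on $n$ cases and a positive integer $1/\epsilon$, outputs a hypothesis $g$ with the following property. Let $\delta\in[0,1]$, and suppose that $|\mathcal T(P)-\mathcal T(\lambda)|\ge1/3$ for every $P$ that has the same marginals as $Q$ and satisfies $d_{\rm TV}(P,Q)<\delta$. Then*
$$\mathbb E\operatorname{adv}_Q(g)\ge\delta-6\epsilon .$$
*The number of cases, the running time and the time to evaluate $g$ are polynomial in $n/\epsilon$.*

**Proof:** Take $M=9n$, take $L$ as in (4), and set $\kappa=2M^2L/\epsilon$ and $T=\kappa/\epsilon$. We construct functions $f_1,\dots,f_T:\mathcal Z\to\{-M,0,M\}$ in turn.

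Given $f_1,\dots,f_{t-1}$, define a distribution $Q_t$ as follows. Draw a fresh block, compute $D_t$ by (7) from its matrices $c^{f_1},\dots,c^{f_{t-1}}$, and return $(x_i,y_j)$ with probability $D_t(i,j)/L$. Given the block, each of $i$ and $j$ is uniform, so $Q_t$ has the same marginals as $Q$. Let $d_t$ be the probability that $i\ne j$. Since $(x_i,y_i)$ has distribution $Q$, we have $d_{\rm TV}(Q_t,Q)\le d_t$. Put $\Delta_t=\mathcal T(Q_t)-\mathcal T(\lambda)$. By assumption, either $d_t\ge\delta$ or $|\Delta_t|\ge1/3$. In both cases,
$$d_t+9\Delta_t^2\ge\delta. \tag{9}$$

Run $\mathcal T$ once on a sample from $Q_t^n$ and once on a sample from $\lambda^n$. The difference $\hat\Delta_t$ of the outputs has mean $\Delta_t$. Independently, choose $\iota$ uniformly from $[n]$, draw $\zeta_1,\dots,\zeta_{\iota-1}$ from $Q_t$ and $\zeta_{\iota+1},\dots,\zeta_n$ from $\lambda$, and draw and fix the internal randomness of $\mathcal T$. Define
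$$f_t(z)=M\hat\Delta_t\,\mathcal T(\zeta_1,\dots,\zeta_{\iota-1},z,\zeta_{\iota+1},\dots,\zeta_n).$$
The average over $\iota$ telescopes, giving
$$\mathbb E[\,Q_tf_t-\lambda f_t\mid f_1,\dots,f_{t-1}]=M\Delta_t\cdot\frac{\Delta_t}n=9\Delta_t^2. \tag{10}$$
The algorithm applies the Extension Procedure, with fresh cases, to $\bar f=T^{-1}\sum_tf_t$.

To analyse it, fix $f_1,\dots,f_T$ and draw one independent block. On this block put $c_t=c^{f_t}$ and define $D_t$ by (7). The mean of $\langle c_t,D_t\rangle/L$ over the block is $d_t+Q_tf_t$, and the average of the matrices $c_t$ is $c^{\bar f}$. Also $\|D\|^2\le L$ for $D\in\mathcal D$, and $\|c_t\|^2\le4M^2L^2$. Dividing (8) by $LT$ and averaging over the block gives
$$\frac1T\sum_t(d_t+Q_tf_t)\le\operatorname{val}(\bar f)+\frac\kappa T+\frac{2M^2L}\kappa=\operatorname{val}(\bar f)+2\epsilon .$$
Subtract $\lambda\bar f$ and take expectations. By (9) and (10),
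$$\delta\le\mathbb E\big(\operatorname{val}(\bar f)-\lambda\bar f\big)+2\epsilon,$$
and Lemma 5.1 gives the stated advantage.

An evaluation of $f_t$ is one call to $\mathcal T$ on stored pairs. A draw from $Q_t$ needs $L$ cases, at most $TL^2$ such calls, and the solution of (7). The latter is a convex quadratic program with polynomially bounded integer data, so it can be solved exactly in polynomial time [17]. There are at most $2nT$ draws from the distributions $Q_t$ and at most $2nT$ from $\lambda$. The Extension Procedure solves one linear program, and an evaluation of $g$ needs polynomially many evaluations of $\bar f$. □

## 6 Bounds for learning CBI

### 6.1 The main results

The results below hold for every nonempty, pointwise separable class $H$ of $[0,1]$-valued hypotheses, with regret as defined in Section 3.1. Let $m^*(\gamma)$ be the least $m\ge1$ with $\rho(m)\le\gamma$. Let $n^*(\gamma)$ be the least $n\ge1$ such that $s(n')\le\gamma$ for all $n'\ge n$. Either may be infinite.

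**Theorem 6.1** *For all positive integers $m$ and $n$,*
$$\rho(m)\ge s(n)-\frac{2m}n,\qquad \rho(7n)\le s(n)+6n^{-1/3}.$$
*Consequently $s(n)$ converges, and*
$$\lim_{m\to\infty}\rho(m)=\lim_{n\to\infty}s(n).$$
*Moreover, for all $\gamma\ge0$ and $\epsilon>0$,*
$$n^*(\gamma+\epsilon)\le\lceil2m^*(\gamma)/\epsilon\rceil,\qquad m^*(\gamma+\epsilon)\le7\max\{n^*(\gamma),\lceil216/\epsilon^3\rceil\}.$$

**Proof:** The upper bound on $\rho$ follows from Proposition 4.4 and $s_Q(n)\le s(n)$.

For the lower bound we may assume that $m<n$. Fix $\xi\in\mathcal Z^n$, choose $\pi$ uniformly, and let $Q=Q_{\xi^\pi}$. Then $\operatorname{opt}(Q)=\operatorname{fit}(\xi^\pi)$, and $\lambda$ does not depend on $\pi$. Generate the sample by drawing $m$ uniform indices $i$ and presenting the cases $(x_i,y_{\pi(i)})$.

Condition on these indices, on their images under $\pi$, and on the learner's randomness. This fixes $\hat h$. If $j\le m$ distinct indices were drawn, then $\pi$ is a uniform bijection between the remaining $n-j$ problem indices and the remaining $n-j$ solution indices. Let $\Sigma\le(n-j)^2$ be the sum of $\hat h$ over all pairs of remaining indices. The conditional mean of $\operatorname{adv}_Q(\hat h)$ is at most
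$$\frac jn+\frac{\Sigma}{n(n-j)}-\frac{\Sigma}{n^2}\le\frac{2j}n .$$
So the regret is at least $\mathbb E_\pi\operatorname{fit}(\xi^\pi)-2m/n$. Now take the supremum over $\xi$.

The lower bound gives $\limsup_n s(n)\le\rho(m)$ for every $m$, and the upper bound gives $\lim_m\rho(m)\le\liminf_n s(n)$. This proves that the limits agree. The last two inequalities follow by substitution. □

**Theorem 6.2** *Let $\gamma\ge0$ and $\epsilon\in(0,1)$.*

*(i) Given black-box access to a $\gamma$-test for $H$ on $n$ cases, one can learn with regret at most $\gamma+\epsilon$. The number of cases, the running time and the time to evaluate the output are polynomial in $n/\epsilon$. The algorithm does not depend on $H$ or $\gamma$.*

*(ii) A learner with regret at most $\gamma$ on $m$ cases gives a $(\gamma+\epsilon)$-test for $H$. The test runs the learner $\lceil12/\epsilon^2\rceil$ times and uses $\lceil12/\epsilon^2\rceil(m+2)$ cases.*

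**Proof:** (i) Let $\delta=(\operatorname{opt}(Q)-\gamma)_+$. If $P$ has the same marginals as $Q$ and $d_{\rm TV}(P,Q)<\delta$, then
$$\operatorname{opt}(P)\ge\operatorname{opt}(Q)-d_{\rm TV}(P,Q)>\gamma .$$
By (A) and (B), $\mathcal T(P)-\mathcal T(\lambda)\ge1/3$. Apply Proposition 5.2 with $1/\lceil6/\epsilon\rceil$ in place of $\epsilon$.

(ii) After each run, draw two fresh cases $(x,y)$ and $(x',y')$, and record $\hat h(x,y)-\hat h(x,y')$. The records are independent and lie in $[-1,1]$. Their mean is zero under a product distribution, and it exceeds $\epsilon$ when $\operatorname{opt}(Q)>\gamma+\epsilon$. Output 1 if their average exceeds $\epsilon/2$. Chebyshev's inequality gives (A) and (B). □

It follows that an efficient learner does not have to optimize over $H$. An efficiently computable relaxation suffices, provided that it is small on unrelated problems and solutions.

**Corollary 6.3** *Let $U:\mathcal Z^n\to\mathbb R$ be measurable with $U\ge\operatorname{fit}$, and let $\gamma\ge0$. Suppose that $P^n(U>\gamma)\le1/3$ for every product distribution $P$. Given an oracle that decides whether $U(\xi)>\gamma$, one can learn with regret at most $\gamma+4/\sqrt n+\epsilon$ in time polynomial in $n/\epsilon$. The assumptions always hold for $U=\operatorname{fit}$ and $\gamma=s(n)+3/\sqrt n$.*

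**Proof:** Suppose that $h\in H$ has $\operatorname{adv}_Q(h)>\gamma+4/\sqrt n$. For $\xi\sim Q^n$, the variable $\operatorname{adv}_{Q_\xi}(h)$ has mean $(1-1/n)\operatorname{adv}_Q(h)>\gamma+3/\sqrt n$. By (1) its variance is at most $9/(4n)$, so it exceeds $\gamma$ with probability at least $3/4$. Thus $\mathbb I\{U>\gamma\}$ is a $(\gamma+4/\sqrt n)$-test, and Theorem 6.2 applies. The last statement follows from the same variance bound for $\operatorname{fit}$. □

**Theorem 6.4** *If $H$ has a $\gamma$-test on $n$ cases then, for every $\epsilon>0$,*
$$m^*(\gamma+\epsilon)\le7\max\{6n^2,\lceil512/\epsilon^3\rceil\}.$$
*The exponent 2 cannot be lowered: the class of graphs of permutations of $[N]$ has a $\frac12$-test on $O(\sqrt N\log N)$ cases, whereas $m^*(3/4)\ge N/8-1/2$.*

**Proof:** Let $\ell\ge6n^2$ and $\xi\in\mathcal Z^\ell$. Compare $n$ draws from $Q_{\xi^\pi}$, where $\pi$ is random, with $n$ draws from the product of the marginals of $Q_\xi$. Conditional on no problem index or solution index being repeated, the two samples have the same distribution. In each of them a repetition has probability at most $n^2/\ell\le1/6$, so they are within $1/6$ in total variation. By (A) and (B),
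$$\tfrac23\Pr\big(\operatorname{fit}(\xi^\pi)>\gamma\big)\le\tfrac13+\tfrac16 .$$
Hence $\operatorname{fit}(\xi^\pi)\le\gamma$ with probability at least $1/4$. Its variance is at most $1/\ell$ by (1), so its mean is at most $\gamma+2/\sqrt\ell$. Theorem 6.1 now gives $\rho(7\ell)\le\gamma+8\ell^{-1/3}$, which proves the first claim.

For graphs of permutations, $s(N)\ge1-1/N$, and the bound on $m^*(3/4)$ follows from Theorem 6.1. To construct the test, let $q=\lceil C\sqrt N\rceil$ for a large absolute constant $C$. Output 1 if either of the following checks succeeds.

1. Some pair occurs twice among the first $q$ cases, and neither its problem nor its solution occurs among the next $2q$.
2. Some partial matching with at most $80q$ pairs has estimated advantage greater than $1/8$.

There are at most $(N^2+1)^{80q}$ such matchings. By Hoeffding's inequality, $O(q\log N)$ further cases estimate all their advantages to within $1/8$, with probability at least $7/8$.

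Under a product $\mu\otimes\nu$, the second check succeeds with probability at most $1/8$. The first succeeds with probability at most
$$\frac{q^2}2\sum_x\mu_x^2(1-\mu_x)^{2q}\sum_y\nu_y^2(1-\nu_y)^{2q}\le\frac18,$$
because $p(1-p)^{2q}\le1/(2q)$ for $p\in[0,1]$. This proves (A).

For (B), suppose that a permutation has advantage greater than $1/2$. Call one of its pairs *light* if its problem and its solution both have marginal probability at most $1/(40q)$. At most $80q$ of its pairs are not light. If those pairs have total advantage greater than $1/4$, the second check succeeds with probability at least $7/8$.

Otherwise the light pairs, of which there are at most $N$, have total probability greater than $1/4$. By the birthday bound, for large $C$ one of them is repeated among the first $q$ cases with probability at least $0.9$. Fix one such pair. The next $2q$ cases avoid its problem and its solution with probability at least $0.9$. So the first check succeeds with probability at least $0.81$. □

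### 6.2 Two examples

First consider the hypotheses of [1]. Take covers of radius $\tau$ of the metric spaces $\mathcal X$ and $\mathcal Y$, with $N$ centres in all. Let $H$ consist of the hypotheses $\mathbb I\{h_1(x)=h_2(y)\}$ in which each classifier depends only on the nearest centre. Then $|H|\le N^N$, and (1) gives $s(n)\le\sqrt{2N\ln N/n}$.

An arbitrary pair of measurable classifiers can be rounded to a member of $H$, by giving each point the label of its nearest centre. This changes labels only at points of width at most $\tau$, where width means distance to the other categories. It therefore changes the cost by at most twice the sum of the two marginal probabilities of such points. The resulting guarantee needs no assumption about modes and no bound on the number of categories. Here $H$ is finite, so a guarantee of this kind is also available from uniform convergence.

The second example shows that Theorem 6.1 cannot in general be proved in that way. Let $\mathcal X=\mathbb N$ and $\mathcal Y=\mathbb N^2$, and let $H$ consist of the graphs of all maps $x\mapsto(x,\phi(x))$. Given $\xi\in\mathcal Z^n$ and $\eta>0$, call a problem *frequent* if it occurs at least $\eta n$ times. The expected fraction of shuffled cases of the form $(x,(x,j))$ with $x$ not frequent is at most $\eta$. On the frequent problems and the solutions in $\xi$, the class has at most $(n+1)^{1/\eta}$ restrictions. Thus
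$$s(n)\le\eta+\sqrt{\frac{2\ln(n+1)}{\eta n}}$$
for every $\eta>0$, and hence $\rho(m)\to0$.

Now let $x$ be uniform on $[N]$ and let $y=(x,\phi(x))$, where $\phi:[N]\to[N]$ is uniformly random. Then $\operatorname{opt}(Q)=1-1/N$, but any member of $H$ chosen from $m$ cases has expected advantage at most $(m+1)/N$. As $N$ is arbitrary, every learner restricted to $H$ has regret at least 1 at every sample size.

## 7 Conclusions

When credible sets are judged by error plus size, a class of hypotheses can be learned exactly when its fit to shuffled case bases tends to zero. Otherwise the limiting fit is precisely the regret that remains. The same connection holds for computation: an efficient independence test with power against the class yields efficient inference that is competitive with the class. Neither statement needs a metric, a mode structure or uniform convergence.

We do not know whether the term $n^{-1/3}$ in Theorem 6.1 can be replaced by $n^{-1/2}$. Nor do we know whether a single learner can combine the linear sample size of Section 4 with the oracle efficiency of Corollary 6.3. Minimizing size at a prescribed error level is a different objective, which these results do not cover.
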